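# CONVERGENCE CURVES OF BOUNDED DCA SEQUENCES: RANK OF NONCONVEXITY AND ORTHOGONAL SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The d.c. algorithm (DCA), applied to a difference $g-h$ of convex functions, produces primal and dual objective values which interlace into one nonincreasing sequence $(u_i)$. We determine which sequences occur when the primal and dual iterates are bounded and the rank of nonconvexity $\dim\operatorname{dom}h^*$ is at most $p$. Put $a_i=(u_i-u_{i+1})^{1/2}$. For $p=1$ the necessary and sufficient condition is $\sum a_i<\infty$, and for $p\ge3$ it is $\sum a_i^2<\infty$. For $p=2$ it is that $\sum a_i\varphi_i$ converge almost everywhere for every orthonormal sequence $(\varphi_i)$. No smoothness is assumed, and the ambient dimension is arbitrary. For strictly decreasing values and strongly convex components on $\mathbb R^p$ with Lipschitz gradients, the only additional condition is that the ratios $a_{i+1}/a_i$ stay away from $0$ and $\infty$. When both sequences of iterates have diameter at most one, the worst-case number of iterations that decrease the objective by at least $\varepsilon$ has order $\varepsilon^{-1/2}$, $\varepsilon^{-1}\log^{-2}(1/\varepsilon)$ and $\varepsilon^{-1}$ for $p=1$, $p=2$ and $p\ge3$, respectively.

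*Key words.* d.c. programming, DCA, weakly nonconvex programs, convergence curves, iteration complexity, orthogonal series, proximal point algorithm.

## 1. Introduction

We are concerned with the pair of d.c. programs

$$\text{(P)}\quad \inf\{f(x)=g(x)-h(x):x\in\mathbb R^n\},\qquad \text{(D)}\quad\inf\{h^*(y)-g^*(y):y\in\mathbb R^n\},$$

where $g$ and $h$ are convex, and with the simplified DCA of Pham Dinh and Le Thi [14]:

$$x^0\in\operatorname{dom}g,\qquad y^k\in\partial h(x^k),\qquad x^{k+1}\in\partial g^*(y^k).\tag{1}$$

Their convergence theorem [14, Theorem 3] shows that the primal and dual values decrease and interlace. In Section 8.3 of the same paper they single out the *weakly nonconvex* programs, for which $\dim h^*:=\dim\operatorname{dom}h^*$ is small. This number, which we call the *rank*, counts the variables on which $h$ depends nonlinearly. It governs the cost of global methods, whereas the experiments reported in [14, Section 9.3] suggest that DCA is rather insensitive to it. We therefore ask:

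*Which sequences of objective values can DCA produce, with bounded iterates, on a program of given rank?*

The form of this question is borrowed from the theorem of Greenbaum, Pták and Strakoš on GMRES [7]. Earlier work on the speed of DCA follows two lines.

(i) *Rates under a Łojasiewicz inequality.* For subanalytic data, rates were obtained by Le Thi, Huynh and Pham Dinh [9]. They depend on an exponent attached to the individual program.

(ii) *Dimension-free worst-case bounds.* Abbaszadehpeivasti, de Klerk and Zamani [1] and Rotaru, Patrinos and Glineur [15] bound the least squared residual in $N$ steps by $O(1/N)$, under various curvature assumptions. For smooth data with $g$ strongly convex, Gratton and Toint [6] obtain $o(1/N)$ on each fixed program and show that the exponent cannot be improved. The slow examples [1, Example 3.1] and [6, Theorem 2.2] are one-dimensional, but their iterates travel arbitrarily far.

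We answer the question completely (Theorems 2 and 3). With bounded iterates there are exactly three regimes: rank one, rank two, and rank at least three. In rank two, the square roots of the successive decrements form precisely the coefficient sequences for which all orthogonal series converge almost everywhere. Thus the factor $\log^2$ of the Rademacher–Menshov theorem appears in the complexity of DCA. To our knowledge, neither this characterization nor the resulting sharp iteration bounds for DCA have been published.

The closest geometric results concern critical values. Bates and Norton [3] characterized sets of critical values in one variable through sums of powers of their gaps, and our rank-one condition has that form. The Morse–Sard theorem holds for d.c. functions of two variables (Pavlica and Zajíček [13]; see also [5]), and near-critical values of smooth maps were estimated by Yomdin [20]. Our construction uses nested cubes separated by corridors, an idea going back to Osgood [11] and Whitney [19]. The additional difficulty here is that the length of every step is prescribed and no auxiliary step may be inserted.

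Section 2 states the main results. Section 3 proves necessity, the planar case by means of the isoperimetric inequality. In Section 4 we fold a polygonal chain with prescribed links into a small region. Section 5 converts such chains into d.c. programs, and Section 6 contains applications.

## 2. Convergence curves of DCA

Let $\Gamma_o(\mathbb R^n)$ be the set of proper lower semicontinuous convex functions on $\mathbb R^n$, and let $g,h\in\Gamma_o(\mathbb R^n)$. A *run* is a pair of infinite sequences satisfying (1). It is *bounded* if both sequences are bounded, and its *size* is then

$$D=\big(\operatorname{diam}\{x^k\}\cdot\operatorname{diam}\{y^k\}\big)^{1/2}.$$

The *curve* of a run is the sequence of real numbers

$$u_{2k}=(g-h)(x^k),\qquad u_{2k+1}=(h^*-g^*)(y^k)\qquad(k\ge0).$$

It is nonincreasing. For any nonincreasing real sequence $u$ we write

$$a_i=(u_i-u_{i+1})^{1/2}.$$

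A program is *regular* if $g$ and $h$ are strongly convex and differentiable on $\mathbb R^n$ with Lipschitz gradients. Its rank is then $n$. The notation $A\asymp B$ means that each quantity is at most a constant times the other.

### 2.1. Three classes of sequences

We use the following classes of nonnegative sequences:

- $\mathcal C_1$ consists of the summable sequences.
- $\mathcal C_2$ consists of the square-summable sequences $a$ such that $\sum a_i\varphi_i$ converges almost everywhere for every orthonormal sequence $(\varphi_i)$ on every probability space.
- $\mathcal C_p$, for $p\ge3$, consists of the square-summable sequences.

Membership is unaffected by positive scaling, by inserting or deleting zeros, and by inserting or deleting finitely many terms.

Let $a=(a_1,a_2,\dots)$ be a finite or infinite sequence of positive numbers with $\sum a_i^2\le1$. Put $\tau_0=0$ and $\tau_i=a_1^2+\dots+a_i^2$, and define

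$$\mathcal M(a)=\sup_\mu\sum_I\sqrt{|I|\,\mu(I)}.\tag{2}$$

Here $\mu$ ranges over the probability measures on $\{\tau_i:i\ge1\}$, and $I$ over all dyadic intervals $(m2^{-d},(m+1)2^{-d}]\subset(0,1]$. If $a$ has zero terms we delete them first, with $\mathcal M=0$ if nothing remains. By monotone convergence, $\mathcal M(a)=\sup_N\mathcal M(a_1,\dots,a_N)$.

We quote Paszkiewicz's theorem in the form given by Talagrand; see also Bednorz [4].

**Theorem 1** ([12], [16, Chapter 15]). *A sequence of positive numbers with $\sum a_i^2\le1$ belongs to $\mathcal C_2$ if and only if $\mathcal M(a)<\infty$.*

### 2.2. Main results

**Theorem 2.** *Let $p\ge1$ and let $u$ be a nonincreasing real sequence. The following are equivalent:*

(i) *$u$ is the curve of a bounded run for some $n$ and some $g,h\in\Gamma_o(\mathbb R^n)$ with $\dim h^*\le p$;*

(ii) *$a\in\mathcal C_p$.*

*In this case one can take $n=p$, with $h$ and $g^*$ finite and $\inf f=\lim u_i$. If $u$ is strictly decreasing, one can also make $h$ differentiable at every $x^k$ and $g^*$ differentiable at every $y^k$, so that the run is the only one starting from $x^0$.*

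**Theorem 3.** *A strictly decreasing real sequence $u$ is the curve of a bounded run of a regular program on $\mathbb R^p$ if and only if $a\in\mathcal C_p$ and, for some $\kappa\ge1$,*

$$\kappa^{-1}\le a_{i+1}/a_i\le\kappa\qquad(i\ge0).\tag{3}$$

*The objective can then be chosen coercive, with moduli of strong convexity and gradient Lipschitz constants of $g,h$ controlled by $\kappa$ alone.*

The proofs occupy Sections 3 to 5.

**Comments on Theorems 2 and 3.**

(i) From rank three on, every convergent nonincreasing sequence is a curve. The monotonicity, interlacing and convergence proved in [14, Theorem 3] are then all that can be said about the values for general data.

(ii) Boundedness cannot be dropped. The one-dimensional examples of [6] include curves with $\sum a_i=\infty$.

(iii) Theorem 1 serves only to translate the condition $\mathcal M<\infty$ into the language of orthogonal series. Corollaries 1 and 3 below do not depend on it.

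## 3. Necessary conditions

### 3.1. A separation inequality

The first step combines d.c. duality with Minty's change of variables [10].

**Lemma 1.** *For a bounded run of size $D$ with $\dim h^*\le p$, there are points $z_0,z_1,\ldots\in\mathbb R^p$, forming a set of diameter at most $D$, such that*

$$\|z_i-z_j\|^2\ge\sum_{i<l<j}a_l^2\qquad(i<j).\tag{4}$$

*Proof.* Put $\Phi(x,y)=g(x)+h^*(y)-\langle x,y\rangle$ and

$$(\xi_{2k},\eta_{2k})=(x^k,y^k),\qquad(\xi_{2k+1},\eta_{2k+1})=(x^{k+1},y^k).$$

By (1), $\Phi(\xi_i,\eta_i)=u_i$. The two numbers $\min\Phi(\xi_i,\cdot)$ and $\min\Phi(\cdot,\eta_i)$ are $u_i$ and $u_{i+1}$, in one order or the other. Hence, for $i<j$,

$$\langle\xi_i-\xi_j,\eta_i-\eta_j\rangle=\Phi(\xi_i,\eta_j)+\Phi(\xi_j,\eta_i)-u_i-u_j\ge u_{i+1}-u_j=\sum_{i<l<j}a_l^2 .$$

If $D=0$, take $z_i=0$. Otherwise let $P$ be the orthogonal projection onto the subspace parallel to the affine hull of $\operatorname{dom}h^*$, which we regard as a subspace of $\mathbb R^p$. Set

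$$z_i=\tfrac12P(\lambda\xi_i+\lambda^{-1}\eta_i),\qquad\lambda=\big(\operatorname{diam}\{y^k\}/\operatorname{diam}\{x^k\}\big)^{1/2}.$$

These points form a set of diameter at most $D$. Since $P$ fixes $\eta_i-\eta_j$, the inequality $\frac14\|v+w\|^2\ge\langle v,w\rangle$ gives (4). □

### 3.2. Separated points on the line and in the plane

**Proposition 1.** *Let $a=(a_1,a_2,\dots)$ be nonnegative. Suppose that $z_0,z_1,\ldots\in\mathbb R^p$ satisfy (4) and form a set of diameter at most $1$. Then:*

(i) *$\sum a_i^2\le1$;*

(ii) *if $p=1$, then $\sum a_i\le2$;*

(iii) *if $p=2$, then $\mathcal M(a)$ is at most an absolute constant.*

*Proof.* (i) Take $i=0$ in (4) and let $j\to\infty$.

(ii) Fix $e\in\{0,1\}$ and consider the points $z_e,z_{e+2},\dots,z_{e+2N}$. Suppose that $m(r)$ of the numbers $a_{e+1},a_{e+3},\dots,a_{e+2N-1}$ exceed $r$. These numbers split the points into $m(r)+1$ groups, and by (4) points of different groups are more than $r$ apart. When the points are arranged in increasing order, at least $m(r)$ of the $N$ gaps therefore exceed $r$. Integration over $r>0$ gives $a_{e+1}+a_{e+3}+\dots+a_{e+2N-1}\le1$. Add the cases $e=0$ and $e=1$.

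(iii) We keep finitely many indices $i\ge1$ with $a_i>0$ and relabel them $1,\dots,N$. This preserves (4), and it suffices to bound $\mathcal M$ for such a finite sequence. For all $i,j$, inequality (4) gives

$$\tau_j-\tau_i\le\|z_i-z_j\|^2+a_j^2.\tag{5}$$

*Step 1: two auxiliary functions.* For $z\in\mathbb R^2$ put

$$\varrho(z)=\min_j\big(\|z-z_j\|+a_j\big),\qquad\psi(z)=\min_i\big(\tau_i+4\|z-z_i\|^2\big).$$

Let $i$ attain the second minimum, let $j$ be arbitrary, and put $r=\|z-z_j\|+a_j$. By (5), $\tau_j-\tau_i\le2\|z-z_i\|^2+2r^2$. Hence

$$\tau_j-2r^2+2\|z-z_i\|^2\le\psi(z)\le\tau_j+4r^2.\tag{6}$$

In particular $\|z-z_i\|^2\le3r^2$. Choosing $j$ with $r=\varrho(z)$, we obtain $\|\nabla\psi\|\le8\sqrt3\,\varrho\le14\varrho$ almost everywhere. Also, $\varrho$ is $1$-Lipschitz.

*Step 2: test functions.* For a dyadic interval $I$ define

$$E_I=\varrho^2+\operatorname{dist}(\psi,I),\qquad U_I=\{E_I\le20|I|\},\qquad v_I=\chi(E_I/|I|),$$

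where $\chi=1$ on $[0,20]$, $\chi=0$ on $[40,\infty)$, and $\chi$ is affine in between. The function $v_I$ is Lipschitz, has compact support, and equals $1$ on $U_I$. If $J\subsetneq I$ is dyadic, the support of $v_J$ lies in $U_I$.

Since $\|\nabla E_I\|\le16\varrho$, we have $\sqrt{|I|}\,\|\nabla v_I\|\le\varrho/\sqrt{|I|}$ almost everywhere. At a given point, only lengths $|I|\ge\varrho^2/40$ give a nonzero gradient, and at most $82$ intervals of each length do so. Summing a geometric series, we get

$$\sum_I\sqrt{|I|}\,\|\nabla v_I\|\le C_0:=1800\qquad\text{almost everywhere.}\tag{7}$$

Let $\mathcal F$ be the finite family of dyadic intervals that contain at least two of $\tau_1,\dots,\tau_N$. Each $I\in\mathcal F$ contains some $\tau_j$ with $a_j^2\le|I|$. If $\|z-z_j\|\le\sqrt{|I|}$, then (6) gives $E_I(z)\le5r^2\le20|I|$. Thus the area of $U_I$ satisfies $|U_I|\ge|I|$.

*Step 3: the isoperimetric inequality.* Put

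$$w_I=\sqrt{|I|}\int\|\nabla v_I\|,\qquad W(I)=\sum_{J\in\mathcal F,\ J\subset I}w_J .$$

Let $I\in\mathcal F$ have halves $I',I''$, and put $W'=W(I')+W(I'')$. By (7) and the nesting of supports, $W'\le C_0|U_I|$. The planar isoperimetric inequality, in the form $\int\|\nabla v\|\ge2\sqrt\pi\,\|v\|_{L^2}$, gives $w_I\ge3\sqrt{|I||U_I|}$. With $\gamma=C_0^{-1/2}$, it follows that

$$W(I)=W'+w_I\ge W'+2\gamma\sqrt{|I|W'}+\gamma^2|I|=\big(\sqrt{W'}+\gamma\sqrt{|I|}\big)^2 .$$

Let $\mu$ be as in (2). The Cauchy–Schwarz inequality now yields

$$\sqrt{\mu(I)W(I)}\ge\gamma\sqrt{|I|\mu(I)}+\sqrt{\mu(I')W(I')}+\sqrt{\mu(I'')W(I'')}.$$

These inequalities telescope when summed over $\mathcal F$. All the supports lie in a disc of radius $8$, so (7) gives

$$\sum_{I\in\mathcal F}\sqrt{|I|\mu(I)}\le\gamma^{-1}\sqrt{W((0,1])}\le8\sqrt\pi\,C_0.$$

It remains to consider the intervals containing exactly one $\tau_i$. Let $I_i$ be the largest such interval containing $\tau_i$. The $I_i$ are disjoint, so these intervals contribute $(1-2^{-1/2})^{-1}\sum_i\sqrt{|I_i|\mu(I_i)}\le4$. □

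## 4. Folding a chain with prescribed links

A *chain* is a finite or infinite sequence of points $q_i\in\mathbb R^p$, and its *links* are the numbers $\|q_{i+1}-q_i\|$. We call it *obtuse* if

$$\|q_j-q_i\|^2\ge\sum_{l=i}^{j-1}\|q_{l+1}-q_l\|^2\qquad(i<j).\tag{8}$$

The partial sums of an orthogonal series satisfy (8) with equality in $L^2$. We seek obtuse chains with the same links in a small region of $\mathbb R^p$.

### 4.1. A functional on words

A *word* $S$ is a finite, possibly empty, sequence of nonnegative numbers, called its *letters*. Its $\ell^1$ and $\ell^2$ norms are denoted by $\|S\|_1$ and $\|S\|_2$. Put $\Theta_1(S)=\|S\|_1$.

Let $K=25$ if $p=2$, and $K=27$ if $p=3$. A *tree* on $S$ is a family of words $S_\omega$, indexed by the finite strings $\omega$ over $\{1,\dots,K\}$, such that $S_\emptyset=S$ and each $S_\omega$ is the concatenation $S_{\omega1}\cdots S_{\omega K}$. Define

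$$\Theta_p(S)=\sup_{\text{trees}}\ \sum_\omega(5/K)^{|\omega|}\,\|S_\omega\|_2 .$$

We have $\|S\|_2\le\Theta_p(S)\le\frac54\|S\|_1$. The functional is positively homogeneous and ignores zero letters. It does not decrease when letters are enlarged or appended. By joining trees we see that, if $S_1\cdots S_K$ is an initial part of $S$, then

$$\Theta_p(S)\ge\|S\|_2+\frac5K\sum_{i=1}^K\Theta_p(S_i).\tag{9}$$

For an infinite sequence, $\Theta_p$ denotes the supremum over its initial words.

**Lemma 2.** *Let $S$ be a nonempty word with positive letters. Then:*

(i) *$\Theta_3(S)\le27\|S\|_2$;*

(ii) *$\Theta_2(S)\le\|S\|_2\big(3+\log_5(\|S\|_1/\|S\|_2)\big)$;*

(iii) *$\Theta_2(S)\le6\mathcal M(S)$ if $\|S\|_2\le1$.*

*Consequently $\Theta_p(a)<\infty$ whenever $a\in\mathcal C_p$ and $p\in\{1,2,3\}$.*

*Proof.* In any tree, $\sum_{|\omega|=d}\|S_\omega\|_2\le\min(K^{d/2}\|S\|_2,\|S\|_1)$. Summation over $d$ gives (i) and (ii).

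For (iii), truncate a tree at a finite depth. Give the root mass one, and let each nonempty word share its mass equally among its nonempty children. At the last level, place the mass of each word at the point $\tau_i$ of one of its letters. This defines a measure $\mu$ as in (2).

For nonempty $S_\omega$, let $J_\omega$ be the union of the intervals $(\tau_{i-1},\tau_i]$ belonging to its letters. It is an interval with $|J_\omega|=\|S_\omega\|_2^2$ and $\mu(J_\omega)\ge25^{-|\omega|}$. It meets at most two dyadic intervals $I$ with $|I|/2<|J_\omega|\le|I|$. Assign $\omega$ to one of these with $\mu(I)\ge\frac12\,25^{-|\omega|}$.

The $J_\omega$ of a given depth are disjoint, so at most three strings of that depth are assigned to the same $I$. Therefore the truncated sum is at most

$$\sum_I3\sqrt{|I|}\sum_{d:\ 5^{-d}\le\sqrt{2\mu(I)}}5^{-d}\le6\sum_I\sqrt{|I|\mu(I)}.$$

The last assertion follows from (i), (iii) and Theorem 1. □

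### 4.2. The folding theorem

**Theorem 4.** *Let $p\in\{1,2,3\}$, and let $S$ be a finite or infinite nonnegative sequence with $\Theta_p(S)<\infty$. There is an obtuse chain in $\mathbb R^p$ with links $S$ and diameter at most $600\,\Theta_p(S)$.*

We need two lemmas, in which $p\in\{2,3\}$ and all letters are positive.

Let $Q$ be a closed axis-parallel cube with centre $O$ and side $L>0$. Let $A$ and $B$ lie on two different coordinate half-axes issuing from $O$, each at distance at least $L/2$ from $O$. The *frame* $(Q,A,B)$ is the set $Q\cup[O,A]\cup[O,B]$. The two segments are its *arms*, and $\nu$ denotes their total length. A word *fits* the frame if it is the sequence of links of an obtuse chain from $A$ to $B$ whose vertices lie in the frame.

**Lemma 3.** *If $50\|S\|_2<L$ and $L\le\|S\|_1-\nu\le11L$, then $S$ fits the frame.*

*Proof.* Put $\sigma=\|S\|_2$ and $\delta=L/50>\sigma$. We work in a coordinate plane containing both arms, with $O=0$ and $A$ on the negative first axis. Let $H\in[\delta,L/2]$. In the polygonal line $AOB$, replace each of the twelve segments

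$$[-2i\delta,-(2i-1)\delta]\times\{0\},\qquad i=1,\dots,12,$$

by the other three sides of the rectangle of height $H$ above it. The resulting line lies in the frame and has length $\nu+24H$. It has at most $49$ corners, all of them right angles. Its sides have length at least $\delta$, and nonadjacent sides are at least $\delta$ apart. Prolong its last side beyond $B$ to a ray.

From any point of this line, the distance increases strictly as one advances along the current side and the next one. So for $0<a\le\sigma$ there is exactly one later point at distance $a$. By uniqueness and compactness, it depends continuously on the starting point and on $H$. Beginning at $A$, we mark successive points in this way, using the letters of $S$.

The chain so obtained is obtuse. Indeed, two vertices on nonadjacent sides are more than $\sigma$ apart. Between two vertices on the same or adjacent sides, all link vectors lie in one quadrant, so their mutual inner products are nonnegative.

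The arc length covered by the chain lies between $\|S\|_1$ and $\|S\|_1+49\sigma$. For $H=\delta$ we have $\nu+24H<\|S\|_1$, so the chain ends beyond $B$. For $H=L/2$ we have $\nu+24H\ge\|S\|_1+L$, so it ends before $B$. For some intermediate $H$ it ends at $B$. □

**Lemma 4.** *If $300\,\Theta_p(S)\le L\le\|S\|_1-\nu$, then $S$ fits the frame.*

*Proof.* We use induction on the number of letters. Put $\sigma=\|S\|_2\le L/300$. By Lemma 3 we may assume that $\|S\|_1>\nu+11L$.

*Step 1: dividing the frame.* Divide $Q$ into $5^p$ cells of side $L/5$. We choose distinct cells $C_1,\dots,C_K$ such that consecutive cells share a facet, $C_1$ contains the point where $[O,A]$ meets $\partial Q$, and $C_K$ contains the corresponding point of $[O,B]$. For $p=2$ the two cases are, up to symmetry,

$$\begin{matrix}3&4&15&16&17\\2&5&14&19&18\\1&6&13&20&25\\8&7&12&21&24\\9&10&11&22&23\end{matrix}\qquad\qquad\begin{matrix}3&4&25&24&23\\2&5&18&19&22\\1&6&17&20&21\\8&7&16&15&14\\9&10&11&12&13\end{matrix}$$

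For $p=3$, use one of these paths in a middle layer whose central plane contains both arms. Replace the move from cell $2$ to cell $3$ by a detour through the two cells above them.

Let $O_i$ be the centre of $C_i$, and let $Q_i$ be the concentric cube of side

$$L'=L/5-2\sigma\ge58\sigma.$$

Put $A_0=A$, $A_K=B$, and $A_i=(O_i+O_{i+1})/2$ for $0<i<K$. The frames $F_i=(Q_i,A_{i-1},A_i)$ lie in the given frame. Their total arm lengths $\nu_i$ satisfy $\sum\nu_i=\nu+(K-5)L/5$. Set

$$\lambda_i=\nu_i+L/5,\qquad m=(\Theta_p(S)-\sigma)/5.$$

Then

$$300m\le L',\qquad\sum_{i=1}^K(\lambda_i+\sigma)\le\nu+10L<\|S\|_1.\tag{10}$$

*Step 2: dividing the word.* We claim that $S=S_1\cdots S_K$, where $\|S_i\|_1\ge\lambda_i$ and each $S_i$ is of at least one of the following kinds:

- *short*: $\|S_i\|_1\le\lambda_i+\sigma$;
- *light*: deleting its last letter leaves a word with $\Theta_p\le m$.

Starting from the end of $S$, cut off successively the shortest words $R_K,\dots,R_1$ with $\|R_i\|_1\ge\lambda_i$. Every letter is at most $\sigma$, so these words are short, and by (10) there is room for all of them.

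Now start from the beginning of $S$ and form $S_1,S_2,\dots$ in turn. Add letters to $S_i$ one at a time, and stop as soon as

(a) $\|S_i\|_1\ge\lambda_i$ and $\Theta_p(S_i)>m$, or

(b) the last letter of $R_i$ has been added.

At the first occurrence of (b), the word $S_i$ contains $R_i$, and we finish by taking $S_j=R_j$ for $j>i$. In either case $\|S_i\|_1\ge\lambda_i$. Since (a) failed one letter earlier, $S_i$ is short or light. Case (b) does occur for some $i\le K$, for otherwise (9) would give $\Theta_p(S)>\sigma+5m=\Theta_p(S)$. This proves the claim.

*Step 3: $S_i$ fits $F_i$.* If $S_i$ is short, then $50\|S_i\|_2<L'$ and $L'\le\|S_i\|_1-\nu_i\le L'+3\sigma$, so Lemma 3 applies.

Suppose that $S_i$ is light, with last letter $a\le\sigma$. Let $A_i'\in[O_i,A_i]$ be at distance $a$ from $A_i$. Then $\|A_i'-O_i\|\ge L'/2$, so $(Q_i,A_{i-1},A_i')$ is a frame, with total arm length $\nu_i-a$. By (10) and the induction hypothesis, $S_i$ without its last letter fits this frame. The frame lies in the half-space $\{z:\langle z-A_i',A_i-A_i'\rangle\le0\}$. Appending the vertex $A_i$ therefore preserves (8).

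*Step 4: joining the chains.* Concatenate the $K$ chains. Let $q$ be a vertex of the $i$th and $q'$ a vertex of the $j$th, with $i<j$. If $\|q-q'\|\ge\sigma$, then (8) holds for this pair.

Suppose that $\|q-q'\|<\sigma$. The frame $F_j$ misses the interior of $C_i$, and $Q_i$ is at distance $\sigma$ from $\partial C_i$. Hence $q\notin Q_i$, and likewise $q'\notin Q_j$. Both points thus lie on the protruding parts of arms.

Let $\Pi$ be the nearest-point projection onto $Q$. The image under $\Pi$ of a protruding part ending at $A_l$ lies within distance $\sigma$ of $\Pi A_l$. The points $\Pi A_0,\dots,\Pi A_K$ are distinct centres of facets of cells, so their mutual distances are at least $L/10>3\sigma$. Since $\Pi$ is nonexpansive, our two arms end at the same point. Thus $j=i+1$ and $A_i\in[q,q']$. Inequality (8) for $(q,q')$ follows by adding those for $(q,A_i)$ and $(A_i,q')$. □

*Proof of Theorem 4.* Zero letters correspond to repeated vertices and may be deleted. A chain advancing along a straight line is obtuse, which settles $p=1$.

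Let $p\in\{2,3\}$, let $S$ be finite and nonempty, and put $L=300\,\Theta_p(S)$. If $\|S\|_1\le2L$, use a straight chain. Otherwise apply Lemma 4 to a frame with $A,B\in\partial Q$, for which $\nu=L$. In both cases the diameter is at most $2L$.

For infinite $S$, take such chains for the initial words, all starting at the origin, and extract a subsequence along which every vertex converges. The links, inequality (8) and the diameter bound pass to the limit. □

## 5. Construction of the d.c. programs

We interpolate convex functions through the vertices of an obtuse chain, in the spirit of [18]. The even vertices will be the primal iterates and the odd vertices the dual ones.

### 5.1. General programs

*Proof of Theorem 2.* The implication (i) ⇒ (ii) follows, after rescaling, from Lemma 1, Proposition 1 and Theorem 1.

Assume (ii). Put $a_{-2}=a_{-1}=a_0$ and, for $i\ge-1$,

$$e_i=\min(a_{i-1},a_i)^2,\qquad b_i=(a_i^2+e_i+e_{i+1})^{1/2}.$$

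Then $a_i\le b_i\le\sqrt3\,a_i$. By Lemma 2 and Theorem 4 there is an obtuse chain $(q_i)_{i\ge-1}$ in $\mathbb R^p$ with $\|q_{i+1}-q_i\|=b_i$ and

$$\operatorname{diam}\{q_i\}\le600\sqrt3\ \Theta_{\min(p,3)}(a_{-1},a_0,a_1,\dots)<\infty.\tag{11}$$

Choose numbers $c_i$ with $c_i-c_{i+1}=\frac12b_i^2-e_i$. They are bounded, because $\sum a_i^2<\infty$. The quantity $c_i+c_{i+1}+\frac12b_i^2$ decreases by exactly $a_i^2$ when $i$ is replaced by $i+1$. After adding a constant to all the $c_i$ we thus have

$$c_i+c_{i+1}+\tfrac12b_i^2=u_i\qquad(i\ge-1),\tag{12}$$

where $u_{-1}=u_0+a_0^2$. Consider the affine functions

$$\ell_j(z)=\langle z,q_j\rangle-\tfrac12\|q_j\|^2-c_j .$$

For $i\ne j$, let $R_{ij}\ge0$ be the difference between the two sides of (8) for the vertices $q_i,q_j$. The definition of the $c_i$ gives

$$\ell_{i+1}(q_i)-\ell_j(q_i)=\tfrac12R_{ij}+\begin{cases}\sum_{i<l<j}e_l,&j>i,\\[2pt]\sum_{j\le l<i}a_l^2+\sum_{j<l<i}e_l,&j<i.\end{cases}\tag{13}$$

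Define $h$ and $g\in\Gamma_o(\mathbb R^p)$ by

$$h=\sup_{j\text{ odd}}\ell_j,\qquad g^*=\sup_{j\text{ even}}\ell_j .$$

Both suprema are finite, since the $q_j$ and $c_j$ are bounded. By (13), $\ell_{i+1}$ touches $h$ at $q_i$ when $i$ is even, and touches $g^*$ at $q_i$ when $i$ is odd. Hence $x^k=q_{2k}$, $y^k=q_{2k+1}$ is a bounded run.

For $j\ge0$, Fenchel's equality shows that $\frac12\|q_j\|^2+c_j$ equals $g(q_j)$ if $j$ is even, and $h^*(q_j)$ if $j$ is odd. In the notation of Lemma 1, $\Phi(\xi_i,\eta_i)$ is therefore the left side of (12). So the curve of the run is $u$.

For odd $j$ we have $\inf(g-\ell_j)=\frac12\|q_j\|^2+c_j-g^*(q_j)=u_j$, and so $\inf f=\lim u_i$.

Finally, let $u$ be strictly decreasing. For $j\notin\{i,i+1\}$ the right side of (13) is at least $\min(e_{i+1},a_{i-1}^2)>0$, a bound independent of $j$. As the slopes $q_j$ are bounded, the relevant supremum coincides with $\ell_{i+1}$ near $q_i$. This proves the differentiability assertion. □

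### 5.2. Regular programs

We use the following theorem of Azagra, Le Gruyer and Mudarra [2]. Let $E\subset\mathbb R^p$, and suppose that $\theta:E\to\mathbb R$, $G:E\to\mathbb R^p$ and $M>0$ satisfy

$$\theta(x)-\theta(x')-\langle G(x'),x-x'\rangle\ge\frac1{2M}\|G(x)-G(x')\|^2\qquad(x,x'\in E).\tag{14}$$

Then $\theta$ extends to a differentiable convex function on $\mathbb R^p$ whose gradient is $M$-Lipschitz and equals $G$ on $E$.

*Proof of Theorem 3.* For a regular program,

$$a_{2k}^2=g(x^k)-g(x^{k+1})-\langle\nabla g(x^{k+1}),x^k-x^{k+1}\rangle,$$
$$a_{2k+1}^2=h(x^{k+1})-h(x^k)-\langle\nabla h(x^k),x^{k+1}-x^k\rangle .$$

Also $\nabla f(x^k)=\nabla g(x^k)-\nabla g(x^{k+1})$. Hence

$$a_{2k}\asymp a_{2k+1}\asymp\|x^{k+1}-x^k\|\asymp\|\nabla f(x^k)\|.\tag{15}$$

Both gradient maps are bi-Lipschitz, and $\nabla g(x^{k+2})-\nabla g(x^{k+1})=\nabla h(x^{k+1})-\nabla h(x^k)$. This gives (3), while Theorem 2 gives $a\in\mathcal C_p$.

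Conversely, assume these two conditions and use the chain and the affine functions of Section 5.1. By (3), $e_l\ge(a_{l-1}^2+a_l^2)/(2\kappa^2)$. Since $b_l^2\le3a_l^2$, formula (13) implies

$$\ell_{i+1}(q_i)-\ell_j(q_i)\ge\frac{\|q_i-q_j\|^2}{6\kappa^2}\qquad(j\notin\{i,i+1\}).$$

Let $i\ne i'$ have the same parity, and take $j=i'+1$. By (8), $\|q_i-q_j\|$ is at least as large as every link between $q_i$ and $q_j$. Adjacent links have ratio at most $\sqrt3\kappa$. Hence $\|q_i-q_{i'}\|$ and $\|q_{i+1}-q_{i'+1}\|$ are both at most $3\kappa\|q_i-q_j\|$. With $\delta=1/(108\kappa^4)$ we obtain

$$\ell_{i+1}(q_i)-\ell_{i'+1}(q_i)\ge\delta\big(\|q_i-q_{i'}\|^2+\|q_{i+1}-q_{i'+1}\|^2\big).$$

It follows that, on the vertices of either parity, the data

$$\theta(q_i)=\ell_{i+1}(q_i)-\tfrac\delta2\|q_i\|^2,\qquad G(q_i)=q_{i+1}-\delta q_i$$

satisfy (14) with $M=2/\delta$. Extend them and add $\frac\delta2\|\cdot\|^2$. Call the result $h$ for the even vertices and $g^*$ for the odd ones. These functions are strongly convex with Lipschitz gradients, and therefore so is $g$. Their tangent affine functions at the vertices are the same $\ell_{i+1}$ as before. Thus the run and its curve are unchanged.

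To make $f$ coercive, add to $g$ the function $(M+\delta)\operatorname{dist}(\cdot,\Omega)^2$, where $\Omega$ is a ball containing the chain. This preserves regularity and changes neither the run nor its curve. □

## 6. Applications

### 6.1. Summability of the decrements

Write $\Delta_k=f(x^k)-f(x^{k+1})=a_{2k}^2+a_{2k+1}^2$. In the sums below, zero terms are omitted. The next estimate is the counterpart of a necessary condition of Tandori for orthogonal series (see [8]).

**Corollary 1.** *There is an absolute constant $C$ such that every bounded run of size $D>0$ with $\dim h^*\le2$ satisfies*

$$\sum_{k\ge1}\Delta_k\log^2(D^2/\Delta_k)\le CD^2.\tag{16}$$

*If in addition $g$ or $h$ is strongly convex, then $\sum_k\|x^{k+1}-x^k\|^2\log^2\|x^{k+1}-x^k\|<\infty$.*

*Proof.* Divide the $a_i$, $i\ge1$, by $D$, delete the zeros, and consider a finite initial word $S$. Let $n_i\ge\log_2(1/a_i^2)$ be the number of integers $d\ge0$ with $2^{-d}\ge a_i^2$. Put $Z^2=\sum a_i^2n_i^2$ and $\mu(\{\tau_i\})=a_i^2n_i^2/Z^2$.

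For dyadic $I$ let $\mathcal A(I)=\{i:\tau_i\in I,\ a_i^2\le|I|\}$. Then $\sum_{i\in\mathcal A(I)}a_i^2\le2|I|$, so the Cauchy–Schwarz inequality gives

$$\sum_{i\in\mathcal A(I)}a_i^2n_i\le Z\sqrt{2|I|\mu(I)}.$$

Each $i$ lies in exactly $n_i$ of the sets $\mathcal A(I)$. Summation over $I$ gives $Z\le\sqrt2\,\mathcal M(S)$. Lemma 1 and Proposition 1 now yield (16), since $\max(a_{2k}^2,a_{2k+1}^2)\le\Delta_k\le D^2$ for $k\ge1$ in the original scale.

Under strong convexity, $\Delta_k\ge c\|x^{k+1}-x^k\|^2$ for some $c>0$ [14, Proposition 2]. The last assertion follows because $t\log^2t$ is increasing near $0$. □

**Corollary 2.** *A nonincreasing positive sequence $(\Delta_k)$ is the sequence of decrements of a bounded run with $\dim h^*\le2$ if and only if $\sum\Delta_k\log^2(k+2)<\infty$.*

*Proof.* A summable nonincreasing sequence is $O(1/k)$, so necessity follows from (16). Conversely, put $a_{2k}=a_{2k+1}=\sqrt{\Delta_k/2}$. The Rademacher–Menshov theorem [8] states that $\sum a_i^2\log^2(i+2)<\infty$ implies $a\in\mathcal C_2$. Apply Theorem 2. □

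*Remark 1.* Consider bounded runs of regular programs with $\|\nabla f(x^k)\|^2\asymp k^{-1}(\log k)^{-\beta}$ for $k\ge2$. By (15), Theorem 3 and the arguments just given, they exist on $\mathbb R^3$ exactly when $\beta>1$, on $\mathbb R^2$ exactly when $\beta>3$, and never on $\mathbb R$.

*Remark 2.* In rank two the order of the decrements matters. Tandori [17] proved that all rearrangements of a nonincreasing sequence $a$ lie in $\mathcal C_2$ if and only if

$$\sum_m\Big(\sum_{2^{2^m}<i\le2^{2^{m+1}}}a_i^2\log^2i\Big)^{1/2}<\infty.$$

Let $a_i^2=1/(i\log^3i\,(\log\log i)^2)$ for large $i$. This sequence comes from a bounded run of rank two, but one of its rearrangements requires rank three.

### 6.2. Worst-case number of iterations

Let $N_p(\varepsilon)$ be the largest number of indices $k\ge1$ with $\Delta_k\ge\varepsilon$, over all bounded runs of size at most one with $\dim h^*\le p$, in any ambient dimension.

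**Corollary 3.** *As $\varepsilon\to0$, with absolute constants,*

$$N_1(\varepsilon)\asymp\varepsilon^{-1/2},\qquad N_2(\varepsilon)\asymp\frac1{\varepsilon\log^2(1/\varepsilon)},\qquad N_p(\varepsilon)\asymp\frac1\varepsilon\quad(p\ge3).$$

*The lower bounds are attained by the initial iterations of regular programs whose moduli of strong convexity and gradient Lipschitz constants are controlled by absolute constants.*

*Proof.* Lemma 1 and Proposition 1 give $N_p(\varepsilon)\le1/\varepsilon$ and $N_1(\varepsilon)\le2/\sqrt\varepsilon$. For $p=2$, at most $\varepsilon^{-1/2}$ of the decrements with $k\ge1$ exceed $\sqrt\varepsilon$. The proof of (16) remains valid with $D$ replaced by its upper bound $1$. Each decrement in $[\varepsilon,\sqrt\varepsilon]$ then contributes at least $\frac14\varepsilon\log^2(1/\varepsilon)$ to the sum. This proves the upper bounds.

For the lower bounds, let $N\ge1$. Take $a_i=\sqrt{\varepsilon/2}$ for $i\le2N+1$, and $a_{i+1}=a_i/2$ afterwards. Theorem 3 applies with $\kappa=2$ and gives $\Delta_0=\dots=\Delta_N=\varepsilon$. By (11) and Lemma 2(i), (ii), the size of the run is at most an absolute constant times

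$$N\sqrt\varepsilon\quad(p=1),\qquad\sqrt{N\varepsilon}\,\log(N+1)\quad(p=2),\qquad\sqrt{N\varepsilon}\quad(p\ge3).$$

It is at most one when $N$ is a sufficiently small multiple of the asserted order. □

### 6.3. The proximal point algorithm

For $h=\frac12\|\cdot\|^2$, DCA is the proximal point algorithm

$$x^{k+1}\in\operatorname{argmin}\big\{f(x)+\tfrac12\|x-x^k\|^2\big\};\tag{17}$$

see [14, Section 7.1] for convex $f$. For this algorithm the possible step lengths can also be determined.

**Corollary 4.** *Let $(s_k)$ be a nonnegative sequence. There exist a function $f$ with $f+\frac12\|\cdot\|^2\in\Gamma_o(\mathbb R^p)$ and a bounded sequence satisfying (17) with $\|x^{k+1}-x^k\|=s_k$ if and only if $s\in\mathcal C_p$. The minimizers in (17) are not required to be unique.*

*Proof.* From (17) we get $f(x^l)-f(x^{l+1})\ge\frac12s_l^2$ and, for $j>k$,

$$\tfrac12\|x^j-x^k\|^2\ge\tfrac12s_k^2+f(x^{k+1})-f(x^j)\ge\tfrac12\sum_{l=k}^{j-1}s_l^2 .$$

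So the iterates form an obtuse chain. After rescaling, Proposition 1 and Theorem 1 give $s\in\mathcal C_p$.

Conversely, Lemma 2 and Theorem 4 provide a bounded obtuse chain $(q_k)$ with links $s_k$. Choose $c_k$ with $c_k-c_{k+1}=\frac12s_k^2$, define $\ell_j$ as in Section 5.1, and put $g^*=\sup_j\ell_j$. By (8), $\ell_j(q_k)\le\frac12\|q_k\|^2-c_k$ for all $j$, with equality for $j=k+1$. Hence $q_{k+1}\in\partial g^*(q_k)$, which is (17) for $f=g-\frac12\|\cdot\|^2$. □

## Conclusion

For bounded runs, the rank of nonconvexity restricts the objective values of DCA only when it is at most two, and we have found the restrictions exactly. In rank two they coincide with the condition for almost everywhere convergence of orthogonal series.

In Theorems 2 and 3 both d.c. components are free. It would be interesting to describe the curves available for a fixed nonsmooth $h$ as $g$ varies. Such a description would connect the present results with the finite convergence of polyhedral DCA [14, Section 4].
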